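\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\biboptions{authoryear}

\renewcommand{\qed}{\hfill\mbox{$\blacksquare$}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Ki{\mathcal{K}_{\infty}}
\def\KL{\mathcal{KL}}
\def\S{\mathcal{S}}
\def\P{\mathcal{P}}
\def\Sup{\bar{\S}}
\def\Sdn{\underline{\S}}
\def\Sb{\S_{\mathrm{b}}}
\def\us{\subset_u}
\def\nn{\mathrm{n}}
\def\id{\mathrm{id}}
\def\pl{\underline{p}}
\def\pu{\overline{p}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{defin}[teo]{Definition}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{ass}[teo]{Assumption}
\newdefinition{remark}[teo]{Remark}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1.}\ }{\qed\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Critical impulse frequencies for the uniform stability of\\ nonlinear time-varying impulsive systems with given Lyapunov rates}
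\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the impulse frequencies for which the bounds $\dot V\le -p(t)\varphi(V)$ along the flow and $V^+\le\psi(V)$ at the jumps guarantee strong input-to-state stability (ISS), uniformly over initial time and over impulse-time sequences with eventually uniformly bounded frequency. Here $p$ is nonnegative and locally integrable, and $\varphi$ may change sign provided that it is Lipschitz at its positive zeros. We give sufficient conditions that contain the strong ISS theorems of Mancilla-Aguilar, Haimovich and Feketa and can enlarge the admissible frequency by an arbitrary factor. We also prove converse results. If the long-run averages of $p$ are bounded and bounded away from zero, and an elementary necessary condition on $\varphi$ and $\psi$ holds, there are two explicit critical frequencies: the rates guarantee ISS for frequency bounds strictly between them, and do not for bounds that go beyond either. The formulas involve the Bohl means of $p$ and two further means, none of which can in general be replaced by an average over a fixed window. If $p$ has a positive uniform mean, as nonzero periodic and almost periodic functions do, our conditions are necessary and sufficient, also at the critical frequencies.
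\end{abstract}

\end{frontmatter}

\section{Introduction}

The state of an impulsive system follows a differential equation except at isolated instants, at which it is reset \citep{LBS89,SP95}. The effect of inputs on such a system is usually quantified through input-to-state stability (ISS), a property due to \citet{Son89}. Whether ISS holds depends in general on how often the impulses occur. Admissible frequencies are found by bounding the evolution of a Lyapunov function separately along the flow and across the jumps. With linear bounds, this leads to the average and reverse average dwell-time conditions of \citet{HLT08}.

Nonlinear bounds $\dot V\le-\varphi(V)$ and $V^+\le\psi(V)$ retain more information. The relevant quantity is then $\int_a^{\psi(a)}ds/\varphi(s)$, the time that the flow needs to undo a jump from the level $a$. It appears in the stability theorems of \citet{SP95} and in the ISS theorems of \citet{DM13} for fixed dwell times, and in \citet{FB19} for sequences with a limit frequency. \citet{MH20} admitted a time-varying factor $p(t)\ge0$ in the flow bound and considered strong ISS, in which the estimate decays with the number of impulses as well as with time. Our starting point is the work of \citet{MHF20}. They showed that, for positive definite $\varphi$ and destabilizing jumps, the inequality
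\begin{equation}\label{eq:old}
 \sup_{a>0}\int_a^{\psi(a)}\frac{ds}{\varphi(s)}<\inf_{t\ge0}\int_t^{t+\theta}p(s)\,ds
\end{equation}
yields strong ISS over every family of sequences whose impulse frequency (i.f.) is eventually uniformly bounded above by $1/\theta$. They also proved a counterpart for negative definite $\varphi$.

Later work has carried average dwell-time conditions with nonlinear rates to switched systems \citep{LTL22,ABT24} and to stochastic systems \citep{WGS22}. These conditions are sufficient ones. For a single mode, for instance, those of \citet[Remark~10]{ABT24} reduce to \eqref{eq:old} with $p\equiv1$ or to its counterpart. Systems in which both the flow and the jumps are unstable have been treated by \citet{DS22} and, by means of Lyapunov functions tailored to the impulse-time sequence, by \citet{BA22} and \citet{ABT24}. The last paper includes a converse Lyapunov theorem for a given sequence, and \citet{BFP26} give necessary and sufficient conditions for linear time-invariant systems under dwell-time constraints. The question addressed here is a different one, which to our knowledge has remained open: for which frequencies do given rates $(p,\varphi,\psi)$ guarantee uniform ISS?

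We answer this question as follows. Theorem~\ref{thm:suf} replaces \eqref{eq:old} and its counterpart by weaker conditions. It allows $\varphi$ to change sign, if it is Lipschitz at its positive zeros, so that the flow may be destabilizing at some levels of $V$ and the jumps at others. Theorem~\ref{thm:nec} shows that none of the inequalities in these conditions can be reversed. When the long-run averages of $p$ are bounded and bounded away from zero, the two theorems determine the critical frequencies. When $p$ has a positive uniform mean, they give a necessary and sufficient condition (Corollary~\ref{cor:main}). The answer is not obtained by merely putting the lower Bohl mean of $p$ in \eqref{eq:old}. That mean matters only near $V=0$ and $V=\infty$. At intermediate levels its place is taken by another mean, which can be larger by any factor.

Section~\ref{sec:basic} describes the systems and stability properties. Section~\ref{sec:classes} introduces the classes of sequences and the quantities associated with the rates. Section~\ref{sec:iss} contains the main results and their proofs. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

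\section{Basic definitions}\label{sec:basic}

\subsection{Notation}

We write $\P$ for the continuous functions $\R_{\ge0}\to\R_{\ge0}$ that vanish exactly at $0$. The classes $\Ki$ and $\KL$ have their usual meaning, and $\psi^k$ is the $k$-th iterate of $\psi$. We put $\varphi^-=\max\{-\varphi,0\}$, and $c/0=\infty$, $c/\infty=0$ for $0<c<\infty$. A subset of $\R_{\ge0}$ is \emph{thick} if it contains arbitrarily long intervals. The points $0$ and $\infty$ are the \emph{ends} of $(0,\infty)$. Their \emph{neighborhoods} are, respectively, the intervals $(0,c]$ and $[c,\infty)$ with $c>0$.

\subsection{The system}

We adopt the setting of \citet{MHF20}. Let $\Gamma$ consist of the finite or infinite strictly increasing sequences in $(0,\infty)$ without finite accumulation points. For $\gamma\in\Gamma$, let $n^\gamma_{(s,t]}=\#(\gamma\cap(s,t])$ and consider
\begin{equation}\label{eq:sys}
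\begin{aligned}
 \dot x(t)&=f(t,x(t),u(t)), && t\notin\gamma,\\
 x(t)&=x(t^-)+g(t,x(t^-),u(t)), && t\in\gamma,
\end{aligned}
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^d$. Inputs are measurable and locally essentially bounded, and $(t,\xi)\mapsto f(t,\xi,u(t))$ satisfies the Carath\'eodory conditions for each of them. A solution on $[t_0,T_x)$ is right-continuous, is locally absolutely continuous between impulses, satisfies the first equation almost everywhere, and satisfies the second on $\gamma\cap(t_0,T_x)$.

\subsection{ISS and Lyapunov function candidates}

\begin{defin}
Let $h^o,h:\R_{\ge0}\times\R^n\to\R_{\ge0}$ and $\S\subset\Gamma$. System \eqref{eq:sys} is strongly $(h^o,h)$-ISS over $\S$ if there are $\beta\in\KL$ and $\eta\in\Ki$ for which every solution with $\gamma\in\S$ satisfies, throughout its domain,
\[
 h(t,x(t))\le\beta\big(h^o(t_0,x(t_0)),\,t-t_0+n^\gamma_{(t_0,t]}\big)+\eta(\|u_{(t_0,t]}\|_\gamma).
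\]
Here $\|u_I\|_\gamma$ is the larger of the essential supremum of $|u|$ on $I$ and its supremum on $\gamma\cap I$. Weak $(h^o,h)$-ISS is defined by deleting the term $n^\gamma_{(t_0,t]}$.
\end{defin}
For systems without inputs and $h^o=h=|\cdot|$, we speak of strong or weak global uniform asymptotic stability (GUAS).

A locally Lipschitz $V:\R_{\ge0}\times\R^n\to\R$ is an \emph{$(h^o,h)$-ISS Lyapunov function candidate with rates $(p,\varphi,\psi)$} if, for some $\phi_1,\phi_2,\chi,\pi\in\Ki$ and all $t,\xi,v$,
\begin{align*}
 &\phi_1(h(t,\xi))\le V(t,\xi)\le\phi_2(h^o(t,\xi)),\\
 &D_f^+V(t,\xi,v)\le-p(t)\varphi(V(t,\xi))\ \text{ and }\ V(t,\xi+g(t,\xi,v))\le\psi(V(t,\xi))&&\text{if }V(t,\xi)\ge\chi(|v|),\\
 &V(t,\xi+g(t,\xi,v))\le\pi(|v|)&&\text{if }V(t,\xi)\le\chi(|v|),
\end{align*}
where $D_f^+V(t,\xi,v)=\limsup_{\delta\to0^+}[V(t+\delta,\xi+\delta f(t,\xi,v))-V(t,\xi)]/\delta$. The following assumption is in force throughout.

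\begin{ass}\label{ass}
The function $p:\R_{\ge0}\to\R_{\ge0}$ is locally integrable, and $\psi\in\P$ is nondecreasing. The function $\varphi:\R_{\ge0}\to\R$ is continuous, $\varphi(0)=0$, and $|\varphi(s)|=O(|s-b|)$ as $s\to b$ at every zero $b>0$ of $\varphi$.
\end{ass}
The last requirement is void if $\varphi\in\P$ or $-\varphi\in\P$. Monotonicity of $\psi$ entails no loss of generality, by Remark~\ref{rem:env}.

\section{Classes of impulse-time sequences and characteristics of the rates}\label{sec:classes}

\subsection{Bounds on the impulse frequency}

Following \citet{MHF20}, a family $\S\subset\Gamma$ is a uniform subset of $\Sup(\rho)$, or of $\Sdn(\rho)$, if for every $\varepsilon>0$ there is $T_\varepsilon$ such that, respectively,
\[
 n^\gamma_{(s,s+T]}\le(\rho+\varepsilon)T\qquad\text{or}\qquad n^\gamma_{(s,s+T]}\ge(\rho-\varepsilon)T
\]
for all $T\ge T_\varepsilon$, $s\ge0$ and $\gamma\in\S$. We then write $\S\us\Sup(\rho)$ or $\S\us\Sdn(\rho)$. Short intervals can be absorbed into a constant, so that for each $\varepsilon>0$ there is $C$ such that, respectively,
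\begin{equation}\label{eq:adt}
 n^\gamma_{(s,t]}\le(\rho+\varepsilon)(t-s)+C\qquad\text{or}\qquad n^\gamma_{(s,t]}\ge(\rho-\varepsilon)(t-s)-C
\end{equation}
for all $0\le s\le t$ and $\gamma\in\S$. The notation $\S\us\S[\rho_1,\rho_2]$ means that $\S\us\Sdn(\rho_1)$ and $\S\us\Sup(\rho_2)$. For example,
\[
 \Sb(\nn,\rho)=\big\{\gamma\in\Gamma:\ |n^\gamma_{(s,t]}-\rho(t-s)|\le\nn\ \text{ for all }0\le s\le t\big\}\us\S[\rho,\rho].
\]
The sequences in $\Sb(\nn,\rho)$ have both average and reverse average dwell time $1/\rho$.

\subsection{Means of the time-varying factor}

Let $P(s,t)=\int_s^tp$ and $A_T(t)=P(t,t+T)/T$. The lower and upper Bohl means of $p$ \citep[cf.][]{DK74} are
\[
 \pl=\sup_{T>0}\inf_{t\ge0}A_T(t),\qquad \pu=\inf_{T>0}\sup_{t\ge0}A_T(t).
\]
We also need the lowest and highest levels at which the moving averages of $p$ can \emph{remain} for arbitrarily long periods:
\begin{align*}
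 p^\sharp&=\inf\big\{q\ge0:\ \{t:A_T(t)\le q\}\text{ is thick for some }T>0\big\},\\
 p^\flat&=\sup\big\{q\ge0:\ \{t:A_T(t)\ge q\}\text{ is thick for some }T>0\big\}.
\end{align*}
All four means lie in $[0,\infty]$, with $\inf\emptyset=\infty$.

\begin{lem}\label{lem:means}
The following hold.
\begin{enumerate}[i)]
\item Let $q\ge0$. If $A_{T_0}\le q$ on $[s,t]$, then $P(s,t)\le q(t-s+T_0)$. If $A_{T_0}\ge q$ on $[s,t]$, then $P(s,t)\ge q(t-s-T_0)$.
\item As $T\to\infty$, $\inf A_T\to\pl$ and $\sup A_T\to\pu$.
\item Both $p^\sharp$ and $p^\flat$ belong to $[\pl,\pu]$.
\end{enumerate}
\end{lem}
\begin{pf}
For i), cover $[s,t]$ by, or pack it with, consecutive intervals of length $T_0$ starting at $s$. By i), $\inf A_T\ge(1-T_0/T)\inf A_{T_0}$ and $\sup A_T\le(1+T_0/T)\sup A_{T_0}$, which gives ii). Since $\R_{\ge0}$ is thick, $p^\sharp\le\pu$ and $p^\flat\ge\pl$. If $\{A_{T_0}\le q\}$ is thick, then $\inf A_T\le q(1+T_0/T)$ for all $T$ by i), so $\pl\le q$. Thus $\pl\le p^\sharp$. Likewise, if $\{A_{T_0}\ge q\}$ is thick, then $\sup A_T\ge q(1-T_0/T)$, and so $p^\flat\le\pu$.
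\end{pf}

We say that $p$ has a \emph{positive uniform mean} $\hat p$ if $\pl=\pu=\hat p\in(0,\infty)$. The four means then coincide and $A_T\to\hat p$ uniformly. This is the case if $p$ is periodic or almost periodic and not almost everywhere zero.

\subsection{Return times}

The levels at which the jumps, respectively the flow, may fail to decrease $V$ form the sets
\[
 J=\{a>0:\psi(a)\ge a\},\qquad D=\{a>0:\varphi(a)\le0\},
\]
which are closed in $(0,\infty)$. If $a\in J$ and $b\in[a,\psi(a)]$, then $\psi(b)\ge\psi(a)\ge b$. Hence $[a,\psi^k(a)]\subset J$ for all $a\in J$ and $k\in\N$.

An end is a \emph{jump end} if $\psi>\id$ on one of its neighborhoods, and a \emph{flow end} if $\varphi<0$ on one of its neighborhoods. Our first condition does not involve the i.f.:
\begin{enumerate}
\item[(C0)] $J\cap D=\emptyset$, and the integral $\int ds/|\varphi(s)|$ diverges at every flow end.
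\end{enumerate}

Suppose that (C0) holds. The equation $\dot w=-\varphi(w)$ is solved by quadrature on each component of $\{a>0:\varphi(a)\ne0\}$. By Assumption~\ref{ass}, positive zeros of $\varphi$ are neither reached nor left in finite time. By (C0), solutions neither leave $0$ nor blow up. Thus each $a\ge0$ gives rise to a unique nonnegative forward solution $\Phi_\sigma(a)$, $\sigma\ge0$. By uniqueness, it is nondecreasing in $a$ and continuous in $(\sigma,a)$. The same is then true of
\[
 \Psi_\sigma(a):=\psi(\Phi_\sigma(a)).
\]
Define the \emph{return times}
\[
 m(a)=\int_a^{\psi(a)}\frac{ds}{\varphi(s)}\quad(a\in J),\qquad
 \ell(a)=\int_{\psi(a)}^a\frac{ds}{\varphi^-(s)}\in(0,\infty]\quad(a>0,\ a\notin J).
\]
Since $\varphi>0$ on $J$, the function $m$ is finite and continuous. By Assumption~\ref{ass}, $\ell(a)$ is finite exactly when $\varphi<0$ on $[\psi(a),a]$, and $\ell$ is continuous at such points. Each finite return time is the time that $\Phi$ takes to go from $\psi(a)$ to $a$. Consequently, if $b\in J$ and $0\le\sigma\le m(b)$, or if $b\in D$ and $\ell(b)\le\sigma<\infty$, then
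\begin{equation}\label{eq:ret}
 x\ge\psi(b)\quad\Longrightarrow\quad\Phi_\sigma(x)\ge b\ \text{ and }\ \Psi_\sigma(x)\ge\psi(b).
\end{equation}
Finally, at a jump end $e$ and at a flow end $e$, respectively, we put
\begin{equation}\label{eq:ends}
 m_e=\sup_{K\in\N}\ \liminf_{a\to e}\ \max_{[a,\psi^K(a)]}m,\qquad
 \ell_e=\inf_{K\in\N}\ \limsup_{a\to e}\ \inf_{[a,\Phi_K(a)]}\ell.
\end{equation}
Thus $m_e$ records the return times that can be found within a bounded number of jumps from \emph{every} level near $e$. It ignores sparse peaks of $m$, and similarly $\ell_e$ ignores sparse dips of $\ell$. If $m$ or $\ell$ has a limit at $e$, then $m_e$ or $\ell_e$ equals that limit.

\section{ISS under two-sided bounds on the i.f.}\label{sec:iss}

\subsection{Main results}

Given $0<\rho_1\le\rho_2<\infty$ and rates satisfying (C0), consider the conditions
\begin{enumerate}
\item[(C1)] $\rho_2\,m(a)<p^\sharp$ for every $a\in J$;
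\item[(C2)] $\rho_2\,m_e<\pl$ at every jump end $e$;
\item[(C3)] $\rho_1\,\ell(a)>p^\flat$ for every $a\in D$;
\item[(C4)] $\rho_1\,\ell_e>\pu$ at every flow end $e$.
\end{enumerate}
No margin uniform in $a$ is required in (C1) or (C3).

\begin{teo}\label{thm:suf}
Let \eqref{eq:sys} have an $(h^o,h)$-ISS Lyapunov function candidate whose rates satisfy Assumption~\ref{ass} and {\rm(C0)--(C4)}. Then \eqref{eq:sys} is strongly $(h^o,h)$-ISS over $\S$ in each of the following cases.
\begin{enumerate}[a)]
\item $\S\us\S[\rho_1,\rho_2]$.
\item $D=\emptyset$, $\pl>0$ and $\S\us\Sup(\rho_2)$.
\item $J=\emptyset$, $\pu<\infty$ and $\S\us\Sdn(\rho_1)$.
\item $J=D=\emptyset$, $\pl>0$ and $\S=\Gamma$.
\end{enumerate}
\end{teo}

The converse is stated for the scalar \emph{test system}
\begin{equation}\label{eq:test}
 \dot x(t)=-p(t)\varphi(|x(t)|)\sgn x(t)\quad(t\notin\gamma),\qquad x(t)=\psi(|x(t^-)|)\quad(t\in\gamma).
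\end{equation}
It has the candidate $V=h^o=h=|\xi|$ with rates $(p,\varphi,\psi)$; one may take $\chi=\id$ and $\pi=\psi+\id$.

\begin{teo}\label{thm:nec}
Let Assumption~\ref{ass} hold. Below, $\rho$ stands for $\rho_2$ if the violated condition is {\rm(C1)} or {\rm(C2)}, and for $\rho_1$ if it is {\rm(C3)} or {\rm(C4)}.
\begin{enumerate}[a)]
\item If {\rm(C0)} fails and $p$ is not almost everywhere zero, then \eqref{eq:test} is not weakly GUAS over any nonempty $\S$.
\item If {\rm(C0)} holds and one of the inequalities in {\rm(C1)--(C4)} is strictly reversed for some $a$ or $e$, then there is $\nn\in\N$ such that \eqref{eq:test} is not weakly GUAS over $\Sb(\nn,\rho)$.
\item If {\rm(C0)} holds, $p$ has a positive uniform mean, and one of {\rm(C1)--(C4)} fails, then there is $\S\us\S[\rho,\rho]$ over which \eqref{eq:test} is not weakly GUAS.
\end{enumerate}
\end{teo}

Say that the rates \emph{guarantee ISS on $[\rho_1,\rho_2]$} if, for all $h^o$ and $h$, every system having an $(h^o,h)$-ISS Lyapunov function candidate with these rates is strongly $(h^o,h)$-ISS over every $\S\us\S[\rho_1,\rho_2]$. The two theorems immediately give the following.

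\begin{cor}\label{cor:main}
Let Assumption~\ref{ass} hold and $0<\rho_1\le\rho_2<\infty$.
\begin{enumerate}[a)]
\item Suppose that $0<\pl\le\pu<\infty$ and that {\rm(C0)} holds. Define
\[
 \rho_*=\max\left\{\frac{p^\flat}{\inf_D\ell},\ \frac{\pu}{\ell_0},\ \frac{\pu}{\ell_\infty}\right\},\qquad
 \rho^*=\min\left\{\frac{p^\sharp}{\sup_Jm},\ \frac{\pl}{m_0},\ \frac{\pl}{m_\infty}\right\},
\]
where $\sup_\emptyset m=0$, $m_e=0$ if $e$ is not a jump end, and $\ell_e=\infty$ if $e$ is not a flow end. The rates guarantee ISS on $[\rho_1,\rho_2]$ if $\rho_*<\rho_1$ and $\rho_2<\rho^*$. They do not if $\rho_1<\rho_*$ or $\rho_2>\rho^*$.
\item If $p$ has a positive uniform mean, then the rates guarantee ISS on $[\rho_1,\rho_2]$ if and only if {\rm(C0)--(C4)} hold.
\end{enumerate}
\end{cor}

\begin{remark}\label{rem:env}
If $\psi\in\P$ is not monotone, Corollary~\ref{cor:main} remains true with all quantities computed from $\bar\psi(a)=\max_{[0,a]}\psi$. Sufficiency is clear because $\psi\le\bar\psi$. For necessity, consider the system
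\[
 \dot x_1=-p(t)\varphi(|x_1|)\sgn x_1-(1+p(t))|x_2u|\,x_1,\qquad\dot x_2=0,
\]
with jumps $(x_1,x_2)\mapsto(\psi(|x_1|),x_2)$. It has the candidate $V=h^o=h=|\xi_1|$ with rates $(p,\varphi,\psi)$. Let $w$ be a positive solution on $[t_0,t]$ of the test system for $\bar\psi$. For each impulse time $\tau\in(t_0,t]$, choose $b\in(0,w(\tau^-)]$ with $\psi(b)=w(\tau)$, and set $x_1(s)=\min\{w(s),\,b+Q\int_s^\tau(1+p)\}$ on the flow interval preceding $\tau$. On the rest of $[t_0,t]$ set $x_1=w$. For $Q$ large, $x_1=w$ at the beginning of each flow interval, $x_1(\tau^-)=b$, and $-2Q(1+p)\le\dot x_1+p\varphi(x_1)\le0$ almost everywhere. Since $x_1$ is bounded away from $0$, it is produced by a bounded function $|x_2u|$. Taking $x_2$ large makes $u$ arbitrarily small. Hence a weak ISS estimate for this system implies $w(t)\le\beta(w(t_0),t-t_0)$, which the positive solutions constructed for Theorem~\ref{thm:nec} violate.
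\end{remark}

Theorem~\ref{thm:suf} contains all the strong ISS assertions of \citet[Theorems~4.1 and~4.2]{MHF20}. To see this, note first that their integral inequalities persist when $\psi$ is replaced by $\bar\psi$, since $\bar\psi(a)=\psi(b)$ for some $b\le a$. In their Theorem~4.1, $D=\emptyset$, and the two sides $M$ and $N$ of \eqref{eq:old} satisfy $p^\sharp\ge\pl\ge N/\theta>\max\{M,0\}/\theta$. If $M>0$, item b) applies with $\rho_2=1/\theta$. If $M=0$, it applies with every $\rho_2$, which covers the uniformly incrementally bounded families considered there. If $M<0$, item d) applies. Their Theorem~4.2 assumes that $-\varphi\in\P$, that $\inf\ell>\sup_tP(t,t+\theta)$, and that $\int ds/|\varphi|$ diverges at $\infty$. Divergence at $0$ then follows from $\inf\ell>0$. Since $J=\emptyset$ and $p^\flat\le\pu<\inf\ell/\theta$, item c) applies with $\rho_1=1/\theta$.

For $p\equiv1$ and sign-definite $\varphi$, Corollary~\ref{cor:main} proves that the previously known frequency bounds are optimal, and it decides what happens at the bounds themselves. For time-varying $p$, Section~\ref{sec:ex} shows that \eqref{eq:old} can be conservative by any factor. We stress that necessity refers to the class of all systems sharing the given rates. A particular member of that class may be stable for other frequencies as well.

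\subsection{Proof technique}

Sufficiency is derived from the comparison system
\begin{equation}\label{eq:comp}
 \dot z(t)\le-p(t)\varphi(z(t))\quad(t\notin\gamma),\qquad 0\le z(t)\le\psi(z(t^-))\quad(t\in\gamma),
\end{equation}
whose solutions are required to be nonnegative. We use Theorem~3.1 of \citet{MH20}, which in our setting reads: \emph{if \eqref{eq:sys} has an $(h^o,h)$-ISS Lyapunov function candidate with rates $(p,\varphi,\psi)$ and \eqref{eq:comp} is strongly GUAS over $\S$, then \eqref{eq:sys} is strongly $(h^o,h)$-ISS over $\S$.}

As in the earlier works, we measure $z$ by a primitive of $1/|\varphi|$. Under (C0)--(C4), however, this primitive need not decrease by a fixed amount over windows of fixed length. We show instead that arbitrarily near each end there are intervals that $z$ cannot cross upwards, and that $z$ cannot stay long in a compact subset of $(0,\infty)$. This yields the following.

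\begin{prop}\label{prop:guas}
Under {\rm(C0)--(C4)}, system \eqref{eq:comp} is strongly GUAS over $\S$ in each of the cases a)--d) of Theorem~\ref{thm:suf}.
\end{prop}

For necessity, we describe impulse times $t_1<t_2<\cdots$ following an initial time $t_0$ by their \emph{gaps} $\sigma_i=P(t_{i-1},t_i)$. Under (C0), a nonnegative solution of \eqref{eq:test} satisfies $x(t_i)=\Psi_{\sigma_i}(x(t_{i-1}))$. Two constructions produce sequences with a prescribed i.f.\ $\rho$.

\emph{Blocks.} Fix $N\in\N$ and $T=N/\rho$. A block is an interval $(s,s+T]$, and its \emph{weight} is $W=P(s,s+T)$. Any $N$ positive numbers with sum $W$ are the gaps of $N$ impulses in the block, the last one at $s+T$. If $W=0$, the same holds for $N$ zeros. If $W>0$ and some of the prescribed gaps are zero, then by continuity of $\Psi$ the resulting final state can be approximated arbitrarily well using positive gaps. Suppose that finitely many consecutive blocks starting at $t_0$ have received $N$ impulses each. Add the positive points of $t_0+\rho^{-1}\mathbb Z$ that lie outside these blocks. The counting function of the resulting sequence differs from that of the periodic one by at most $N-1$, so the sequence belongs to $\Sb(2N,\rho)$.

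\emph{Balanced families.} Let $p$ have the positive uniform mean $\hat p$, and put $\theta=\hat p/\rho$. A family of infinite sequences of positive gaps is \emph{balanced} if for every $\varepsilon>0$ there is $C_\varepsilon$ such that
\begin{equation}\label{eq:bal}
 \sum_{i=j+1}^{j+r}|\sigma_i-\theta|\le\varepsilon r+C_\varepsilon
\end{equation}
for all $j$, all $r$ and all members of the family. The gaps then have a common bound $B$ and divergent sums. Realize each member by impulse times, with $t_0=0$, and call the resulting family $\S$. Since $P(s,t)$ differs by at most $B$ from a sum of $n^\gamma_{(s,t]}$ consecutive gaps,
\[
 |P(s,t)-\theta n^\gamma_{(s,t]}|\le\varepsilon n^\gamma_{(s,t]}+C_\varepsilon+B.
\]
As $A_T\to\hat p$ uniformly, it follows that $\S\us\S[\rho,\rho]$.

We say that $\S$ \emph{permits climbing at the end $e$} if $e$ has a neighborhood $E$ such that, for all $a<a'$ in $E$, some solution of \eqref{eq:test} with $\gamma\in\S$ starts at $a$ and later exceeds $a'$. This excludes weak GUAS over $\S$: let $a\to0$ if $e=0$, and let $a'\to\infty$ if $e=\infty$.

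\begin{prop}\label{prop:climb}
Assume {\rm(C0)} and let $\rho>0$. If $e$ is a jump end with $\rho m_e>\pl$, or a flow end with $\rho\ell_e<\pu$, then $\Sb(2N,\rho)$ permits climbing at $e$ for some $N\in\N$.
\end{prop}

\begin{prop}\label{prop:crit}
Assume {\rm(C0)}, let $p$ have the positive uniform mean $\hat p$, and let $\theta=\hat p/\rho$. Suppose that $e$ is a jump end with $m(a)<\theta\le m_e$ for all $a\in J$, or a flow end with $\ell_e\le\theta<\ell(a)$ for all $a\in D$. Then some $\S\us\S[\rho,\rho]$ permits climbing at $e$.
\end{prop}

\begin{pf}[Proof of Theorems~\ref{thm:suf} and~\ref{thm:nec}]
Theorem~\ref{thm:suf} follows from Proposition~\ref{prop:guas} and the comparison theorem quoted above. We turn to Theorem~\ref{thm:nec}.

a) Fix $\gamma\in\S$. Suppose first that $\int ds/|\varphi|$ converges at a flow end $e$, and take an interval $[s,t]$ free of impulses with $P(s,t)>0$. If $e=0$, all solutions with sufficiently small $x(s)>0$ reach a fixed positive level by time $t$. If $e=\infty$, solutions with large $x(s)$ blow up before $t$. In both cases weak GUAS fails. Otherwise, solutions are forward complete and there is $a\in J\cap D$. Neither the flow nor a jump can take a solution from $[a,\infty)$ to $[0,a)$, so again weak GUAS fails.

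b) For (C2) and (C4), apply Proposition~\ref{prop:climb}. If $\rho m(a)>p^\sharp$, then $\{A_{T_0}\le q\}$ is thick for some $T_0$ and some $q<\rho m(a)$. Choose $N$ so large that $q(T+T_0)\le Nm(a)$. By Lemma~\ref{lem:means}, there are arbitrarily long runs of consecutive blocks of weight at most $Nm(a)$. If $\rho\ell(a)<p^\flat$, we obtain in the same way arbitrarily long runs of blocks of weight at least $N\ell(a)$. In either case, divide the weight of each block into $N$ equal gaps. By \eqref{eq:ret}, the solution that starts the run at $\psi(a)$ ends it at a value not less than $\psi(a)$. This contradicts weak GUAS over $\Sb(2N,\rho)$.

c) If (C1) or (C3) fails, then $m(a)\ge\theta$ or $\ell(a)\le\theta$ for some $a$. The single sequence $\sigma_i\equiv\theta$ is balanced, and by \eqref{eq:ret} the solution starting at $\psi(a)$ does not tend to $0$. If (C2) fails while (C1) holds, or (C4) fails while (C3) holds, apply Proposition~\ref{prop:crit}.
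\end{pf}

\subsection{Remaining proofs: sufficiency}

The hypotheses of Proposition~\ref{prop:guas} are in force in this subsection, and $z$ denotes a solution of \eqref{eq:comp} with $\gamma\in\S$. In all four cases, $\S\us\Sup(\rho_2)$ if $J\ne\emptyset$, and $\S\us\Sdn(\rho_1)$ if $D\ne\emptyset$.

A pair $(a,a')$ with $0<a\le a'$ is a \emph{gate} if, for every $z$, the inequality $z(s)\le a$ implies $z(t)\le a'$ for all $t\ge s$ in the domain of $z$. If $b>0$ and $\varphi(b)\ge0$, then $\dot z\le Cp(t)(z-b)$ for some constant $C$ while $z$ is slightly above $b$. By Gronwall's inequality,
\begin{equation}\label{eq:nocross}
 \varphi(b)\ge0\quad\Longrightarrow\quad z\text{ cannot pass from $[0,b]$ to $(b,\infty)$ without a jump.}
\end{equation}
If also $\psi(b)\le b$, a jump cannot do so either, and $(b,b)$ is a gate.

\begin{lem}\label{lem:gate}
For every neighborhood $E$ of an end $e$, there is a gate $(a,a')$ with $a,a'\in E$.
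\end{lem}
\begin{pf}
Suppose that $e$ is neither a jump end nor a flow end. The open sets $\{\psi>\id\}$ and $\{\varphi<0\}$ are disjoint, and neither contains the connected set $E$. Hence some $b\in E$ lies outside both, and $(b,b)$ is a gate.

Let $e$ be a jump end. By (C2) there are $\mu>m_e$, $\rho'>\rho_2$ and $q<\pl$ with $\rho'\mu<q$. By \eqref{eq:adt} and Lemma~\ref{lem:means}, there is $C$ with $P(s,t)\ge(q/\rho')n^\gamma_{(s,t]}-C$ for all $s\le t$ and $\gamma\in\S$. So there is $K\in\N$ such that
\begin{equation}\label{eq:K}
 n^\gamma_{(s,t]}\ge K\quad\Longrightarrow\quad P(s,t)>\mu n^\gamma_{(s,t]}.
\end{equation}
Since $\mu>m_e$ and $\psi^K(a)\to e$ as $a\to e$, we can choose $a\in J$ such that, with $a'=\psi^K(a)$, we have $[a,a']\subset E$ and $m\le\mu$ on $[a,a']$. Note that $\varphi>0$ on $[a,\psi(a')]\subset J$. Suppose that $z(t_0)\le a$ and that $z$ later exceeds $a'$. Put
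\[
 t=\inf\{r\ge t_0:z(r)>a'\},\qquad s=\sup\{r\in[t_0,t]:z(r)\le a\}.
\]
By \eqref{eq:nocross}, jumps occur at both instants, with $z(t^-)\le a'<z(t)$ and $z(s^-)\le a<z(s)\le\psi(a)$. In particular $s<t$. On $[s,t)$ the solution lies in $[a,a']$, so it is nonincreasing between jumps. With $k=n^\gamma_{(s,t]}$, we get $\psi^K(a)<z(t)\le\psi^{k+1}(a)$, whence $k\ge K$. Adding the contributions of the flow and of the jumps gives
\[
 0<\int_{z(s)}^{z(t)}\frac{dr}{\varphi(r)}\le\mu k-P(s,t),
\]
contrary to \eqref{eq:K}.

Let $e$ be a flow end. By (C4) there is $\mu<\ell_e$ with $\rho_1\mu>\pu$. By \eqref{eq:adt} and Lemma~\ref{lem:means}, there is $K\in\N$ with $P(s,t)-\mu n^\gamma_{(s,t]}<K$ for all $s\le t$ and $\gamma\in\S$. Since $\Phi_K(a)\to e$ as $a\to e$, we can choose $a$ such that, with $a'=\Phi_K(a)$, we have $[a,a']\subset E$, and $\varphi<0$ and $\ell\ge\mu$ on $[a,a']$. Suppose that $z(t_0)\le a$ and that $z$ later reaches $[a',\infty)$. Let $t$ be the first instant at which it does so, and define $s$ as before. As $\psi(a)<a$ and $\psi(a')<a'$, neither level is reached from below by a jump. Therefore $z(s)=a$, $z(t)=a'$, and $z\in[a,a']$ on $[s,t]$. This leads to the contradiction
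\[
 K=\int_a^{a'}\frac{dr}{-\varphi(r)}\le P(s,t)-\mu n^\gamma_{(s,t]}<K.
\]
Thus $(a,a')$ is a gate in both cases.
\end{pf}

\begin{lem}\label{lem:pass}
For every compact interval $I\subset(0,\infty)$ there is $T_I$ such that $t-s+n^\gamma_{(s,t]}\le T_I$ whenever some $z$ takes values in $I$ throughout $[s,t]$.
\end{lem}
\begin{pf}
The compact sets $I\cap J$ and $I\cap D$ are disjoint. Divide $I$ into closed intervals so short that none meets both. Merge adjacent intervals that miss $D$, and merge adjacent intervals that meet $D$. Each of the resulting pieces misses $D$ or misses $J$. A common endpoint $b$ of two pieces lies outside $J\cup D$, so $(b,b)$ is a gate. The solution therefore visits the finitely many pieces in decreasing order, and it suffices to treat a single piece, again called $I$. All bounds below are independent of $z$, $\gamma$, $s$ and $t$.

\emph{Case 1: $I$ misses $J$ and $D$.} Here $z$ is nonincreasing and each jump lowers it by at least $\min_I(\id-\psi)>0$, so $n^\gamma_{(s,t]}$ is bounded. Also $P(s,t)\le\int_Idr/\varphi(r)$. Since $\S\us\Sdn(\rho_1)$ or $\pl>0$, one of these two bounds yields a bound on $t-s$.

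\emph{Case 2: $I$ meets $J$ and misses $D$.} Put $\mu=\max_{I\cap J}m$ and $\Delta=\int_Idr/\varphi(r)$. Along $z$, a primitive of $1/\varphi$ decreases at rate at least $p$ during the flow and increases by at most $\mu$ at a jump. Hence
\[
 P(s',t')\le\mu n^\gamma_{(s',t']}+\Delta\qquad\text{for }s\le s'\le t'\le t.
\]
By (C1) there is $q\in(\rho_2\mu,p^\sharp)$. Take $T$ such that $\mu n^\gamma_{(s',s'+T]}+\Delta\le qT$ for all $s'\ge0$ and $\gamma\in\S$. Then $A_T\le q$ on $[s,t-T]$. As $\{A_T\le q\}$ is not thick, $t-s$ is bounded. By \eqref{eq:adt}, so is $n^\gamma_{(s,t]}$.

\emph{Case 3: $I$ meets $D$ and misses $J$.} Condition (C3) forces $p^\flat<\infty$. Since $\ell=\infty$ on $I\setminus D$, we have $\rho_1\ell>p^\flat$ on all of $I$. For $\delta>0$ let $H_\delta(a)=\int_1^adr/(\varphi^-(r)+\delta)$. As $\delta\to0^+$, the continuous functions $H_\delta-H_\delta\circ\psi$ increase to $\ell$ on $I$. By compactness, there is $\delta$ for which $\mu:=\min_I(H_\delta-H_\delta\circ\psi)$ satisfies $\rho_1\mu>p^\flat$. Now $H_\delta(z)$ increases at rate at most $p$ during the flow and decreases by at least $\mu$ at a jump. With $\Delta$ the length of $H_\delta(I)$,
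\[
 \mu n^\gamma_{(s',t']}\le P(s',t')+\Delta\qquad\text{for }s\le s'\le t'\le t.
\]
Take $q\in(p^\flat,\rho_1\mu)$ and $T$ such that $\mu n^\gamma_{(s',s'+T]}-\Delta\ge qT$ for all $s'\ge0$ and $\gamma\in\S$. Then $A_T\ge q$ on $[s,t-T]$. As $\{A_T\ge q\}$ is not thick, $t-s$ is bounded. A bound on $n^\gamma_{(s,t]}$ follows from \eqref{eq:adt} in case a), and from the last display and $\pu<\infty$ in case c).
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:guas}]
Let $\omega(r,\tau)$ be the supremum of $z(t)$ over all solutions and all $t\ge t_0$ with $z(t_0)\le r$ and $t-t_0+n^\gamma_{(t_0,t]}\ge\tau$, an empty supremum being $0$. It is nondecreasing in $r$ and nonincreasing in $\tau$. By Lemma~\ref{lem:gate}, $\omega$ is finite and $\omega(r,0)\to0$ as $r\to0$. Given $r,\varepsilon>0$, take gates $(a,a')$ and $(c,c')$ with $a'\le\varepsilon$ and $c>\max\{r,a\}$. If $z(t_0)\le r$ and $z(t)>\varepsilon$, then $z$ lies in $I=[a,c']$ throughout $[t_0,t]$. By Lemma~\ref{lem:pass}, $\omega(r,\tau)\le\varepsilon$ for $\tau>T_I$. Thus $\omega(r,\tau)\to0$ as $\tau\to\infty$, and
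\[
 \beta(r,\tau)=re^{-\tau}+\int_1^2\!\!\int_0^1\omega\big(\lambda r,\max\{\tau-\nu,0\}\big)\,d\nu\,d\lambda
\]
is a $\KL$ function with $\beta\ge\omega$.
\end{pf}

\subsection{Remaining proofs: necessity}

Assume (C0), and let $e$ be a jump end or a flow end. Let $F$ be a primitive of $1/|\varphi|$ on the component of $\{a>0:\varphi(a)\ne0\}$ that contains a neighborhood of $e$. Two lemmas are needed.

\begin{lem}\label{lem:ell}
Let $e$ be a flow end and $\ell_e<\mu<\infty$. There are $K\in\N$ and a neighborhood $E$ of $e$ such that, for every $x\in E$, we have $\varphi(x)<0$ and $\ell(x)\le K+\mu$, and $[x,\Phi_K(x)]$ contains a point $b$ with $\ell(b)\le\mu$.
\end{lem}
\begin{pf}
By \eqref{eq:ends}, the first and last properties hold for some $K$ on some neighborhood $E_0$. Since $F$ is unbounded at $e$, every $x$ close enough to $e$ equals $\Phi_K(y)$ for some $y\in E_0$. Take $b\in[y,x]$ with $\ell(b)\le\mu$. Then $\psi(x)\ge\psi(b)$, and so $\ell(x)\le\ell(b)+F(x)-F(b)\le\mu+K$.
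\end{pf}

\begin{lem}\label{lem:sel}
Let $\kappa,c,q>0$. Assign to each block of length $T$ and weight $W$ a gain $G$ by one of the following rules.
\begin{enumerate}[i)]
\item Assuming $q>\pl$: the block is good if $W\le qT$; then $G=\kappa T$, and otherwise $G=-W$.
\item Assuming $q<\pu$: the block is good if $W\ge qT$; then $G=W-qT+\kappa T$, and otherwise $G=-cT$.
\end{enumerate}
For every sufficiently large $T$, there are finite runs of consecutive blocks whose gains have nonnegative partial sums and an arbitrarily large total.
\end{lem}
\begin{pf}
It suffices to find runs with arbitrarily large total. One then deletes the initial segment, possibly empty, whose sum is least; this is the trimming argument familiar from the lemma of \citet{Pli72}.

i) Let $C=(\kappa+q)/(q-\pl)$ and $\varepsilon=\kappa/(4C)$, and take $T$ so large that $\inf A_T\ge\pl-\varepsilon$. For each $k\in\N$, since $\inf A_{kT}\le\pl$, there are $k$ consecutive blocks whose weights $w_jT$ satisfy $\sum w_j\le k(\pl+\varepsilon)$. The numbers $w_j-\pl+\varepsilon$ are nonnegative and have sum at most $2\varepsilon k$. If a block is not good, then $w_j>q$ and so $\kappa+w_j\le C(w_j-\pl)$. The total gain is therefore at least $kT(\kappa-2C\varepsilon)=kT\kappa/2$.

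ii) If $\pu=\infty$, single blocks have arbitrarily large gain. Otherwise let $\varepsilon=\kappa(\pu-q)/(4(\kappa+c))$, and take $T$ so large that $\sup A_T\le\pu+\varepsilon$. For each $k$ there are $k$ consecutive blocks with $\sum w_j\ge k(\pu-\varepsilon)$. The numbers $\pu+\varepsilon-w_j$ are nonnegative and have sum at most $2\varepsilon k$. Hence at most $2\varepsilon k/(\pu-q)$ of the blocks are not good, and the total gain is at least $kT\kappa/2$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:climb}]
We shall choose a neighborhood $E$ and a rule from Lemma~\ref{lem:sel} such that the following holds for all large $N$, with $T=N/\rho$, and all $a<a'$ in $E$.
\begin{quote}
\emph{Claim.} If a block with gain $G$ is entered at a state $x\in[a,a']$ with $F(x)+G\ge F(a)$, then $N$ impulses can be placed in it so that either the solution exceeds $a'$, or it leaves the block at a state $x'\in[a,a']$ with $F(x')\ge F(x)+G$.
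\end{quote}
This suffices. Take a run with nonnegative partial sums and total greater than $F(a')-F(a)$, and start at $a$. The claim applies to successive blocks until $a'$ is exceeded, and this must happen by the end of the run.

\emph{Jump end.} Choose $\mu<m_e$ and $q$ with $\pl<q<\rho\mu$. By \eqref{eq:ends}, there are $K\in\N$ and a neighborhood $E\subset J$ such that, for each $x\in E$, some $b\in[x,\psi^K(x)]$ has $m(b)\ge\mu$. Then
\begin{equation}\label{eq:step}
 \psi^{K+1}(x)\ge\psi(b)\ge x,\qquad F(\psi^{K+1}(x))\ge F(b)+\mu\ge F(x)+\mu.
\end{equation}
Use rule i) with $\kappa=(\rho\mu-q)/(2K+2)$. Put $k=\lceil qT/\mu\rceil$ and $r=\lfloor(N-k)/(K+1)\rfloor-1$. As $N\to\infty$ we have $r\mu/T\to2\kappa$, so $r\mu>\kappa T$ for large $N$.

In a good block, prescribe $K+1$ zero gaps, then $k$ gaps equal to $W/k\le\mu$, and then $N-k-K-1\ge r(K+1)$ zero gaps. By \eqref{eq:step} and \eqref{eq:ret}, the state after the first two groups is at least $\psi(b)\ge x$. The final state is thus at least $\psi^{r(K+1)}(x)$. Either it exceeds $a'$, or \eqref{eq:step} applies $r$ times and $F$ has increased by at least $r\mu>G$. These inequalities are strict, so the conclusion persists when the zero gaps are approximated by positive ones.

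In any other block, $F(x)-W\ge F(a)$. Hence $\Phi_\sigma(x)\in[a,x]\subset J$ for $0\le\sigma\le W$. Jumps do not lower these points, so by monotonicity every placement gives a final state not less than $\Phi_W(x)$. Since $F(\Phi_W(x))=F(x)+G$, the claim holds.

\emph{Flow end.} Choose $\mu>\ell_e$ and $q$ with $\rho\mu<q<\pu$. Take $K$ and $E$ from Lemma~\ref{lem:ell}, and put $\Lambda=K+\mu$. Use rule ii) with $\kappa=(q-\rho\mu)/2$ and $c=\rho\Lambda$. Let $N\ge2$ be so large that $\kappa T\ge2K$.

In a good block, prescribe one gap $K$, then $N-2$ gaps $\mu$, and a last gap $\sigma=W-K-(N-2)\mu$. We have
\[
 \sigma-\mu-\Lambda=W-\rho\mu T-2K\ge G>0.
\]
Let $b\in[x,\Phi_K(x)]$ satisfy $\ell(b)\le\mu$. The state is at least $\psi(b)$ after the first impulse and, by \eqref{eq:ret}, after each of the next $N-2$. Just before the last impulse it is therefore some $y\ge\Phi_{\sigma-\mu}(x)$. Either $y>a'$, or $y\in E$ and
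\[
 F(\psi(y))\ge F(y)-\Lambda\ge F(x)+\sigma-\mu-\Lambda\ge F(x)+G.
\]

In any other block, $G=-N\Lambda$ and $F(x)-N\Lambda\ge F(a)$. By induction, $\psi^i(x)\in[a,x]$ and $F(\psi^i(x))\ge F(x)-i\Lambda$ for $i\le N$. The flow does not lower these points, so every placement gives a final state not less than $\psi^N(x)$. This proves the claim.
\end{pf}

At a critical frequency there is no surplus of impulses, or of flow, with which to climb. The next proof makes the solution dwell at levels whose return time is close to $\theta$. It dwells the longer the closer that time is to $\theta$, so that the gaps spent on climbing are negligible on all long windows.

\begin{pf}[Proof of Proposition~\ref{prop:crit}]
At a jump end, put $Z=\psi$ and take a neighborhood $E$ on which $Z>\id$. At a flow end, put $Z=\Phi_1$. In the latter case Lemma~\ref{lem:ell} gives $\Lambda<\infty$ and, after shrinking, a neighborhood $E$ such that $Z(x)>x$ and $\ell\le\Lambda$ on $[x,\Phi_{1+\Lambda}(x)]$ for all $x\in E$.

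Given $a<a'$ in $E$, let $x_i=Z^i(a)$ and let $\nu$ satisfy $x_\nu\le a'<x_{\nu+1}$. For $0\le i\le\nu$, let $b_i$ maximize $m$ (jump end) or minimize $\ell$ (flow end) on $[x_i,x_{i+1}]$. Let $\theta_i$ be the extreme value and $d_i=|\theta_i-\theta|$. By hypothesis, $d_i>0$.

\emph{Step 1: small values of $d_i$ recur.} For each $k\in\N$ there is $K_k\in\N$, independent of $a$ and $a'$, such that any $K_k$ consecutive indices in $\{0,\dots,\nu\}$ include one with $d_i\le1/k$. Indeed, by \eqref{eq:ends} and the hypothesis, there are $K\in\N$ and a neighborhood $E_k\subset E$ such that, for every $x\in E_k$, the interval $[x,Z^K(x)]$ contains a point whose return time is within $1/k$ of $\theta$. On the compact closure of $E\setminus E_k$, the function $Z-\id$ has a positive lower bound. So at most $K'$ of the points $x_0,\dots,x_\nu$ lie outside $E_k$, with $K'$ independent of $a$ and $a'$. Take $K_k=K+K'$.

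\emph{Step 2: the gaps.} Define the increasing sequence $N_0=1$, $N_k=kK_k(N_{k-1}+2)$, and let $r_i=N_{\lfloor1/d_i\rfloor}$. Stage $i$ consists of the gaps
\[
 0,\ 0,\ \underbrace{\theta_i,\dots,\theta_i}_{r_i}\quad\text{(jump end)},\qquad
 1,\ \underbrace{\theta_i,\dots,\theta_i}_{r_i},\ 1+2\Lambda\quad\text{(flow end)}.
\]
It takes any state not less than $x_i$ to one not less than $x_{i+1}$. In fact, the initial gaps lead to at least $\psi(x_{i+1})\ge\psi(b_i)$, and the repeated gaps preserve the bound $\psi(b_i)$ by \eqref{eq:ret}. At a jump end, $\psi(b_i)\ge x_{i+1}$. At a flow end, the state before the last impulse is at least $y=\Phi_{1+\Lambda}(x_i)=\Phi_\Lambda(x_{i+1})$, and $\psi(y)\ge x_{i+1}$ because $\ell(y)\le\Lambda$.

Concatenate stages $0,\dots,\nu$ and append infinitely many gaps equal to $\theta$. The state starting at $a$ exceeds $a'$ after stage $\nu$. Every gap differs from $\theta$ by at most $B$, where $B=\theta$ at a jump end and $B=1+2\Lambda$ at a flow end.

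\emph{Step 3: balance.} Fix $k\in\N$. Call a gap regular if it is an appended gap or a repeated gap of a stage with $d_i\le1/k$. Such a stage has $r_i\ge N_k$, whereas any other stage has at most $N_{k-1}+2$ gaps. By Step~1, a maximal string of irregular gaps has length at most
\[
 (K_k-1)(N_{k-1}+2)+2\le N_k/k.
\]
Two such strings are separated by at least $N_k$ regular gaps, so any $r$ consecutive gaps meet at most $1+r/N_k$ of them. Over these $r$ gaps,
\[
 \sum|\sigma_j-\theta|\le\frac rk+B\,\frac{r+N_k}{k}.
\]
Finally, replace the finitely many zero gaps by positive ones with sum at most $1$, small enough for the solution still to exceed $a'$. This adds at most $1$ to the last bound. Since $k$ is arbitrary and $B$ and $N_k$ do not depend on $a$ and $a'$, the sequences obtained for all $a<a'$ in $E$ satisfy \eqref{eq:bal}. They define the required $\S$.
\end{pf}

\section{Examples}\label{sec:ex}

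\subsection{Destabilizing impulses}

Let $\varphi(s)=s^2$ and $\psi(s)=s+\varepsilon s^2$ with $\varepsilon>0$. Let $p=2$ on the intervals $[2k,2k+1)$, $k=0,1,\dots$, and $p=0$ elsewhere. The right-hand side of \eqref{eq:old} vanishes for $\theta\le1$, so \eqref{eq:old} admits only frequencies below $1$. On the other hand, $\hat p=1$, $m(a)=\varepsilon/(1+\varepsilon a)$, $m_0=\varepsilon$ and $m_\infty=0$. By Corollary~\ref{cor:main}, these rates guarantee ISS on $[\rho_1,\rho_2]$ exactly when $\rho_2<1/\varepsilon$. At $\rho_2=1/\varepsilon$, condition (C1) holds but (C2) fails.

The critical frequency can also be admissible. Take $p\equiv1$, $\varphi(s)=s$, and $\psi(s)=se^{\zeta(\ln s)}$ for $s>0$, where
\[
 \zeta(y)=\max\Big\{\tfrac12,\ \sup_{k\in\N}\big(1-\tfrac1k-|y-k^2|\big)\Big\}.
\]
Since $\zeta$ is $1$-Lipschitz, $\psi$ is nondecreasing. We have $m(a)=\zeta(\ln a)<1$ and $\sup m=1$. The peaks of $\zeta$ are increasingly far apart, so $m_0=m_\infty=1/2$. Theorem~\ref{thm:suf}b) thus applies with $\rho_2=\rho^*=1$, although \eqref{eq:old} fails for $\theta=1$.

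\subsection{A factor without uniform mean}

Let $0<\varepsilon<1/2$ and $L_k=k2^k/\varepsilon$. Put $p=1$ on $X=\bigcup_{j,k\in\N}[jL_k,jL_k+k]$ and $p=\varepsilon$ elsewhere. The measure of $X\cap[0,T]$ is at most $\sum_kkT/L_k=\varepsilon T$, so $\varepsilon\le\pl\le2\varepsilon$. For $k\ge T$ we have $A_T(jL_k)=1$ for all $j\in\N$. Hence $\{A_T\le q\}$ is not thick if $q<1$, and $p^\sharp=\pu=1$. Take
\[
 \varphi(s)=s,\qquad\psi(s)=s+\frac{2s^2}{1+s^2},\qquad\text{so that}\qquad m(a)=\ln\Big(1+\frac{2a}{1+a^2}\Big).
\]
Then $\max m=\ln2$ and $m_0=m_\infty=0$, and therefore $\rho^*=1/\ln2$ for every $\varepsilon$. By contrast, \eqref{eq:old} admits only frequencies below $2\varepsilon/\ln2$. So does its natural relaxation $\rho_2\sup m<\pl$.

\subsection{Destabilizing flow and destabilizing impulses}

Consider the scalar system
\[
 \dot x=p(t)(x-x|x|)+\max\{|u|-|x|,0\},\qquad x(t)=\tfrac12x(t^-)\max\{1,|x(t^-)|\},
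\]
with $p(t)=1+\frac12\sin t+\frac12\sin(\sqrt2\,t)$, so that $\hat p=1$. The function $V=|\xi|$ is a candidate with $\chi=\id$, $\varphi(s)=s^2-s$ and $\psi(s)=\pi(s)=\frac12\max\{s,s^2\}$. Here $D=(0,1]$ and $J=[2,\infty)$: the flow destabilizes small states and the jumps destabilize large ones. Neither theorem of \citet{MHF20} applies to these rates. Condition (C0) holds, and
\[
 \ell(a)=\ln\frac{2-a}{1-a}\quad(0<a<1),\qquad\ell(1)=\infty,\qquad m(a)=\ln\frac{a^2-2}{a^2-a}\quad(a\ge2).
\]
Thus $\inf\ell=\ell_0=\ln2$, $m_\infty=0$, and $\max m=m(2+\sqrt2)=\ln(4-2\sqrt2)$. For $u=0$ and $x\ge0$ the system coincides with \eqref{eq:test}. Consequently, it is strongly ISS over every $\S\us\S[\rho_1,\rho_2]$ if and only if
\[
 1.44\approx\frac1{\ln2}<\rho_1\le\rho_2<\frac1{\ln(4-2\sqrt2)}\approx6.32.
\]

\section{Conclusions}\label{sec:con}

For rates satisfying Assumption~\ref{ass}, we have obtained conditions for strong ISS under eventually uniformly bounded i.f.\ that weaken the known integral inequalities and allow the flow rate to change sign. They determine the critical frequencies whenever $0<\pl\le\pu<\infty$. When $p$ has a positive uniform mean, they are necessary and sufficient for the rates to guarantee ISS. For other $p$, our results do not decide the cases in which one of the inequalities in (C1)--(C4) becomes an equality and none is reversed.

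\end{document}
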